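# Spectral Residual Correction Accelerates Muon Only When Orthogonalization Is Inexact

Claude

*Autonomous unpublished manuscript*

## Abstract

AIMuon adds a separately orthogonalized gradient–momentum residual to the Muon step. For a parameter with one row, its exact iteration includes Nesterov's method and needs order $\sqrt\kappa$ steps on strongly convex problems of condition number $\kappa$. We determine how much of this acceleration survives for matrices. With exact matrix-sign transformations, none does. Already on $3\times6$ matrices, every constant choice of stepsize, momentum and residual weight needs $\Omega(\kappa)$ steps in the worst case over objectives and initial states. The same holds when the residual is mixed into the momentum first, as in Muon-Nesterov. If the amplification of small singular values is capped at $K$, both optimally tuned methods have complexity $\Theta(\min\{\kappa,\sqrt{K\kappa}\})$, with constants independent of the matrix size. An untransformed residual obeys the same law up to logarithmic factors once the matrix has logarithmic size. The lower bounds come from explicit periodic orbits in which oscillating small singular values cancel the damping of the large ones.

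## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix along the polar factor of its momentum. Ren et al. (2026) propose to accelerate it by correcting the parameter step. Their method, AIMuon, transforms the momentum $M_k$ and the residual $E_k=G_k-M_k$ separately:

$$
\Theta_{k+1}=\Theta_k-\eta\,[\mathcal D(M_k)+c\,\mathcal D(E_k)],
\qquad \mathcal D(A)=\|A\|_*\operatorname{MSign}(A).
$$

They report savings in language-model pretraining and prove a stationarity bound of the same order as that of gradient descent. Whether the correction yields an accelerated rate is left unsettled.

There is a good reason to expect one. On matrices with a single row, $\mathcal D$ is the identity, and the choice $c=1-\beta$ gives Nesterov's method (Nesterov, 1983). In that case the residual improves the worst-case complexity from $\kappa$ to $\sqrt\kappa$. This correspondence motivated AIMuon.

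With several rows, $\mathcal D$ is nonlinear, and the residual can be transformed separately, mixed into the momentum, or left untransformed. Ren et al. compare these three placements experimentally. They also ask whether the benefit of spectral methods lies in an orthogonal final update or in the treatment of its components.

We analyze all three placements on smooth strongly convex objectives. The quantity that decides acceleration is the *gain* $K$, the largest factor by which the transformation amplifies a singular value. Exact orthogonalization has $K=\infty$. We prove the following.

- **Exact orthogonalization removes acceleration.** AIMuon and nuclear-weighted Muon-Nesterov have worst-case complexity $\Theta(\kappa)$ under optimal constant parameters. This holds in fixed dimension, where Euclidean Nesterov needs $O(\sqrt\kappa)$ steps.
- **Bounded gain restores it at a sharp price.** Adding a Frobenius term to the spectral penalty caps the gain at $K$. The complexity of both methods becomes $\Theta(\min\{\kappa,\sqrt{K\kappa}\})$. Without the residual it remains $\Theta(\kappa)$.
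- **An untransformed residual does not avoid the obstruction.** With exact orthogonalization and $m$ rows, its complexity is at least of order $(\kappa/m^2)^{m/(m+1)}$ on sufficiently wide matrices. With logarithmically many rows it is $\Omega(\kappa/\log^2\kappa)$.

## 2 Background and Related Work

We place the results in context, then define the transformations and the complexity measure.

### 2.1 Related Work

**Momentum and cycles.** Lessard et al. (2016) exhibited a cycle of the heavy-ball method. Goujaud et al. (2023) proved that no constant tuning accelerates it. They combined restrictions from quadratics with roots-of-unity cycles and convex interpolation (Taylor et al., 2017). We follow their strategy, and our statement for $c=0$ is essentially their theorem. Their cycles cannot handle a general residual, because on one row the residual does accelerate. The new ingredient here is the coupling of several frequencies through the matrix sign.

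**Limits of spectral methods.** Muon with a fixed normalized step fails to converge on quadratics (Gonon et al., 2026; Jawanpuria et al., 2026). It can also fail on nonsmooth convex functions (Parshakova et al., 2026). We consider smooth functions and nuclear-weighted steps, as in PolarGrad (Lau et al., 2025), for which linear convergence is available. The oracle lower bounds of Guzmán and Nemirovski (2015), discussed for Muon-type methods by Xie et al. (2025), need a dimension that grows with the number of steps. They do not apply to a fixed $3\times6$ matrix.

**Smoothed orthogonalization.** Smoothing the polar map gives guarantees in nonsmooth optimization (Jiang et al., 2026; Li and Tsuchiya, 2026) and in continuous time (Mustafi et al., 2026). Our upper bounds combine a Hamiltonian energy (Maddison et al., 2018) with ideas from linear coupling (Allen-Zhu and Orecchia, 2017) and optimistic prediction (Wang and Abernethy, 2018). To our knowledge, matching condition-number bounds for residual-corrected Muon were not previously known.

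### 2.2 Spectral Geometry and the Gain

Throughout, $\Theta\in\mathbb R^{m\times n}$ with $m\le n$. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. For a compact SVD $A=U\Sigma V^\top$, let $\operatorname{MSign}(A)=UV^\top$.

Ren et al. obtain $\mathcal D$ from a subproblem with penalty $\|Z\|_2^2$. For $m\le K<\infty$, define

$$
\psi_K(Z)=\|Z\|_2^2+\frac{\|Z\|_F^2}{K},
\qquad
\mathcal D_K(A)=\arg\max_Z\Big\{\langle A,Z\rangle-\tfrac12\psi_K(Z)\Big\}.
$$

Set $\psi_\infty=\|\cdot\|_2^2$ and $\mathcal D_\infty=\mathcal D$. Every $\psi_K$ is within a factor of two of the spectral penalty. The map $\mathcal D_K$ sends each singular value $\sigma_i$ to $\min\{K\sigma_i,\tau\}$ for a common level $\tau$ (Appendix A). It therefore equalizes the large singular values and multiplies the small ones by $K$.

### 2.3 Residual-Corrected Updates

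Let $\eta>0$, $0\le\beta<1$ and $c\ge0$, and put

$$
G_k=\nabla F(\Theta_k),\qquad M_k=\beta M_{k-1}+(1-\beta)G_k,\qquad E_k=G_k-M_k .
$$

We study $\Theta_{k+1}=\Theta_k-\eta\,\mathcal U_k$ for three directions:

$$
\begin{aligned}
\text{Separate:}\quad&\mathcal U_k=\mathcal D_K(M_k)+c\,\mathcal D_K(E_k),\\
\text{Inside:}\quad&\mathcal U_k=\mathcal D_K(M_k+cE_k),\\
\text{Linear:}\quad&\mathcal U_k=\mathcal D_K(M_k)+cE_k .
\end{aligned}
$$

For $K=\infty$, Separate is the exact AIMuon iteration analyzed by Ren et al. Inside and Linear are the nuclear-weighted counterparts of their ablations. Inside with $c=1-\beta$ is Muon-Nesterov.

Let $\mathcal F_{\mu,L}$ consist of the differentiable functions satisfying, for all $X,Y$,

$$
\frac\mu2\|Y-X\|_2^2\le F(Y)-F(X)-\langle\nabla F(X),Y-X\rangle\le\frac L2\|Y-X\|_2^2 .
$$

Write $\kappa=L/\mu$ and let $\Theta_\star$ be the minimizer. We assume $\kappa\ge2m$. This is a mild condition, since $\|X\|_F^2$ already has condition number $m$ in this geometry.

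A triple $(\eta,\beta,c)$ *has rate* $\lambda\in(0,1)$ if

$$
\sup_k\,(1-\lambda)^{-k}\|\Theta_k-\Theta_\star\|_2<\infty
$$

for every $F\in\mathcal F_{\mu,L}$ and every initial state $(\Theta_0,M_{-1})$. The *complexity* $T$ of a method is the infimum of $1/\lambda$ over all triples and their rates. It measures the number of steps per constant-factor error reduction under the best tuning. Allowing every initial state is the convention of Goujaud et al. (2023).

The symbols $O$, $\Omega$, $\lesssim$ and $\asymp$ hide only absolute constants.

## 3 The Complexity of Residual Correction

### 3.1 Main Results

**Theorem 1 (Sharp complexity).** *Let $m\ge3$, $n\ge6$, $\kappa\ge2m$ and $m\le K\le\infty$. For both Separate and Inside,*

$$
T\asymp\min\{\kappa,\sqrt{K\kappa}\}.
$$

*In particular, exact AIMuon has $T\asymp\kappa$. If $c=0$ is imposed, then $T\asymp\kappa$ for every $K$.*

The lower bounds in Theorem 1 also hold when smoothness and strong convexity are measured in the Frobenius norm.

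**Theorem 2 (Untransformed residual).** *Let $\kappa\ge2m$, $n\ge2\log_2\kappa$ and $m\le K\le\infty$. For Linear and every integer $2\le q\le m$,*

$$
\min\Big\{\Big(\frac{\kappa}{q^2}\Big)^{q/(q+1)},\ \frac{\sqrt{K\kappa}}{q}\Big\}
\ \lesssim\ T\ \lesssim\ \min\{\kappa,\sqrt{K\kappa}\}.
$$

If $m\ge\log_2\kappa$, the choice $q=\lceil\log_2\kappa\rceil$ makes the two sides agree within a factor $O(\log^2\kappa)$. Appendix B proves the upper bounds and Appendix C the lower bounds.

### 3.2 Conceptual Insights

For $\beta>0$, introduce

$$
\theta=\frac{1-\beta}{\beta},\qquad P_k=\frac{M_k}{\theta},\qquad \alpha=\eta\theta,\qquad s=\eta c .
$$

The momentum recursion becomes

$$
(1+\theta)P_k=P_{k-1}+G_k,\qquad E_k=P_k-P_{k-1}=G_k-\theta P_k. \tag{1}
$$

The three steps $\Theta_k-\Theta_{k+1}$ are then

$$
\alpha\mathcal D_K(P_k)+s\mathcal D_K(E_k),\qquad
\mathcal D_K(\alpha P_k+sE_k),\qquad
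\alpha\mathcal D_K(P_k)+sE_k .
$$

**Small singular values supply energy.** The parameter $\theta$ acts as friction, and acceleration on quadratics requires $\theta\ll\alpha L$. A singular value $\sigma$ of $P_k$ has effective stepsize of order $\alpha\min\{K,\|P_k\|_*/\sigma\}$. When $\alpha KL$ is large, a small singular value can oscillate indefinitely.

**The matrix sign transfers this energy.** In the Separate construction, fast oscillations reverse the slow component of $\operatorname{MSign}(E_k)$. The residual then cancels the friction on the dominant momentum. In the Inside construction, an alternating oscillation shifts the phase between momentum and update, with the same effect. In the Linear construction, the objective carries energy through a sequence of time scales.

**Acceleration depends on how the momentum is transformed.** Exact AIMuon generally has a non-polar final update and exact Muon-Nesterov has a polar one, yet their complexities have the same order. Conversely, the upper bound for Separate remains valid if the residual is orthogonalized exactly. Only the map applied to the momentum needs bounded gain.

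## 4 Conclusion

Residual correction gives Muon an accelerated worst-case rate when the gain of the orthogonalization is bounded. The optimal complexity is $\min\{\kappa,\sqrt{K\kappa}\}$ for both separate and joint transformation of the residual. The acceleration disappears at the exact matrix sign.

**Limitations and outlook.** The results concern constant parameters and unnormalized steps. They do not cover RMS matching, schedules or the Newton–Schulz polynomial, and they do not contradict gains observed in pretraining.

The periodic orbits start from nonzero momentum. From $M_{-1}=0$, one noisy gradient suffices to reach them. Let $G_0$ equal the required $M_0/(1-\beta)$ with probability $1/2$, choose its other value to make it unbiased, and choose $\Theta_0$ so that the first outcome lands on the orbit. We have not proved the lower bounds for zero initial momentum with entirely exact gradients.

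Theorem 1 for $m=2$ and the exact exponent of Linear for fixed $m$ also remain open.

## Appendix A. Solution of the Regularized Subproblem

Let $\mathcal H$ be the convex conjugate of $\psi_K/2$.

**Lemma 1 (Properties of $\mathcal D_K$).** *For $m\le K\le\infty$, the map $\mathcal D_K$ is positively homogeneous, and*

$$
\langle A,\mathcal D_K(A)\rangle=2\mathcal H(A)=\psi_K(\mathcal D_K(A)),
\qquad
\tfrac14\|A\|_*^2\le\mathcal H(A)\le\tfrac12\|A\|_*^2. \tag{2}
$$

*For finite $K$,*

$$
\mathcal H(A+B)\le\mathcal H(A)+\langle\mathcal D_K(A),B\rangle+\tfrac K2\|B\|_F^2. \tag{3}
$$

*If $A$ has rank $q\ge1$ and $K\sigma_q(A)\ge\|A\|_*$, then*

$$
\mathcal D_K(A)=\chi_q\|A\|_*\operatorname{MSign}(A),\qquad \chi_q=(1+q/K)^{-1}\in[\tfrac12,1]. \tag{4}
$$

*Proof.* The function $\psi_K$ is a squared norm between $\|\cdot\|_2^2$ and $2\|\cdot\|_2^2$. Thus $\mathcal H$ is half the squared dual norm, which gives homogeneity and (2). Since $\psi_K/2$ is $1/K$-strongly convex in the Frobenius norm, its conjugate satisfies (3).

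Let $K<\infty$ and $A\ne0$, and let $\tau>0$ solve $\tau=\sum_i(\sigma_i-\tau/K)_+$. Let $Z$ have the singular vectors of $A$ and singular values $\min\{K\sigma_i,\tau\}$. Then

$$
\|Z\|_2=\|A-Z/K\|_*=\tau,\qquad \langle A-Z/K,Z\rangle=\tau^2 .
$$

Hence $A-Z/K$ is a subgradient of $\frac12\|\cdot\|_2^2$ at $Z$, so $Z=\mathcal D_K(A)$. Under the hypothesis of (4), the solution is $\tau=\chi_q\|A\|_*\le K\sigma_q$. For $K=\infty$, (4) is the definition. ∎

## Appendix B. Accelerated Convergence Analysis

### B.1 Statement and Preliminary Inequalities

**Proposition 1.** *Let $m\le K\le\infty$. Each of the three methods has parameters with rate $\lambda\gtrsim1/\min\{\kappa,\sqrt{K\kappa}\}$. With these parameters and $M_{-1}=0$,*

$$
F(\Theta_k)-F(\Theta_\star)\lesssim(1-\lambda)^k\,[F(\Theta_0)-F(\Theta_\star)].
$$

By translation and homogeneity, assume $L=1$, $\Theta_\star=0$ and $F(0)=0$. We use the following standard consequences of the definition of $\mathcal F_{\mu,1}$:

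$$
2\mu F(X)\le\|\nabla F(X)\|_*^2\le2F(X),\qquad \langle\nabla F(X),X\rangle\ge F(X),
$$

$$
F(X)\ge F(Y)+\langle\nabla F(Y),X-Y\rangle+\tfrac12\|\nabla F(X)-\nabla F(Y)\|_*^2. \tag{5}
$$

Let $\delta>0$ be a small absolute constant. If $a>0$ and $\theta=\delta\sqrt{a\mu}$, then (2) and $F(X)\ge\frac\mu2\|X\|_2^2$ give

$$
\theta|\langle P,X\rangle|\le\sqrt2\,\delta\,[F(X)+a\mathcal H(P)]. \tag{6}
$$

Write $H_k=\mathcal H(P_k)$.

### B.2 Proof of Proposition 1

**Large gain.** Take $\beta=0$ and $\eta=1$, so that $E_k=0$. By (2),

$$
F(\Theta_{k+1})\le F(\Theta_k)-\mathcal H(G_k)\le(1-\mu/2)F(\Theta_k).
$$

This gives $T\lesssim\kappa$ for every $K$, also when $c=0$. It remains to treat $K\le\kappa$.

**Separate and Linear.** Take $s=1$, $\alpha=1/(8K)$ and $\theta=\delta\sqrt{\alpha\mu}$. Then $\theta\le3\delta\alpha$.

Let $R_k$ be the residual direction, $\mathcal D_K(E_k)$ or $E_k$, and let $\varrho_k=\langle E_k,R_k\rangle$. We use only the two inequalities

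$$
\varrho_k\ge\|R_k\|_2^2,\qquad \varrho_k\ge\tfrac12\|E_k\|_F^2 ,
$$

which also hold for $R_k=\mathcal D(E_k)$. With (1) and (2), they imply

$$
\pi_k:=\theta|\langle P_k,R_k\rangle|\le\tfrac18\varrho_k+8\theta^2H_k,
\qquad
\|G_k\|_F^2\le4\varrho_k+8\theta^2H_k .
$$

For $k\ge-1$ define $X_k=\Theta_{k+1}+\alpha\mathcal D_K(P_k)$, so that $X_k=\Theta_k-R_k$ for $k\ge0$. Smoothness, convexity and (3) give, respectively,

$$
\begin{aligned}
F(X_k)&\le F(\Theta_k)-\tfrac12\varrho_k+\pi_k,\\
F(\Theta_k)&\le F(X_{k-1})-\alpha\langle G_k,\mathcal D_K(P_{k-1})\rangle,\\
(1+\theta)^2H_k&\le H_{k-1}+\langle G_k,\mathcal D_K(P_{k-1})\rangle+\tfrac K2\|G_k\|_F^2 .
\end{aligned}
$$

Therefore $\mathcal E_k=F(X_k)+\alpha H_k$ satisfies

$$
\mathcal E_k-\mathcal E_{k-1}\le-2\theta\alpha H_k-\tfrac14\varrho_k+\pi_k+\tfrac12\theta^2H_k .
$$

For $C_k=\langle P_k,X_k\rangle$, equation (1) gives

$$
\begin{aligned}
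(1+\theta)C_k&=\langle P_{k-1}+G_k,\Theta_k\rangle-(1+\theta)\langle P_k,R_k\rangle\\
&\ge C_{k-1}-2\alpha H_{k-1}+F(\Theta_k)-2\pi_k/\theta .
\end{aligned}
$$

Set $\mathcal V_k=\mathcal E_k+\theta\alpha H_k-\frac\theta2C_k$. Combining the last two displays with the bound on $\pi_k$ and with $F(\Theta_k)\ge F(X_k)-8\theta^2H_k$ yields

$$
\mathcal V_k-\mathcal V_{k-1}\le-\theta\alpha H_k-\tfrac\theta2F(X_k)+\tfrac{\theta^2}2C_k+21\theta^2H_k
\le-\big(\tfrac12-O(\delta)\big)\theta\,\mathcal E_k .
$$

The last step uses (6), which also gives $\mathcal V_k=(1+O(\delta))\mathcal E_k$. Hence $\mathcal V_k\le\mathcal V_{k-1}/(1+\theta/3)$.

Finally, smoothness gives $F(\Theta_{k+1})\le2F(X_k)+2\alpha^2H_k\le2\mathcal E_k$. If $M_{-1}=0$, then $\mathcal V_{-1}=F(\Theta_0)$.

**Inside.** Take $c=1-\beta$. The step is then $aU_k$, where $a=\alpha\beta$ and $U_k=\mathcal D_K(P_k+G_k)$. Choose $a=1/(2K)$ and $\theta=\delta\sqrt{a\mu}$, and write $\Delta_k=G_{k+1}-G_k$.

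Apply (3) at $P_k+G_k$ with increment $\Delta_k$, and use $\mathcal H(P_k+G_k)\le H_k+\langle U_k,G_k\rangle$. Together with (5), this gives

$$
\begin{aligned}
(1+\theta)^2H_{k+1}&\le H_k+\langle U_k,G_{k+1}\rangle+\tfrac K2\|\Delta_k\|_F^2,\\
F(\Theta_{k+1})&\le F(\Theta_k)-a\langle U_k,G_{k+1}\rangle-\tfrac12\|\Delta_k\|_*^2 .
\end{aligned}
$$

Thus $\mathcal E_k=F(\Theta_k)+aH_k$ satisfies

$$
\mathcal E_{k+1}-\mathcal E_k\le-2\theta aH_{k+1}-\tfrac14\|\Delta_k\|_*^2 .
$$

Fenchel's inequality and $P_k+G_k=(1+\theta)P_{k+1}-\Delta_k$ imply

$$
\langle P_k,U_k\rangle\le H_k+\mathcal H(P_k+G_k)\le H_k+3H_{k+1}+\|\Delta_k\|_*^2 .
$$

For $C_k=\langle P_k,\Theta_k\rangle$, equation (1) gives

$$
(1+\theta)C_{k+1}\ge C_k-a\langle P_k,U_k\rangle+F(\Theta_{k+1}).
$$

Consequently, $\mathcal V_k=\mathcal E_k+\frac\theta4(aH_k-C_k)$ satisfies

$$
\mathcal V_{k+1}-\mathcal V_k\le-\theta aH_{k+1}-\tfrac\theta4F(\Theta_{k+1})+\tfrac{\theta^2}4C_{k+1}.
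$$

By (6), $\mathcal V_k=(1+O(\delta))\mathcal E_k$ and $\mathcal V_{k+1}\le\mathcal V_k/(1+\theta/5)$. If $M_{-1}=0$, then $P_0=\beta G_0$ and $\mathcal E_0\le2F(\Theta_0)$.

In both cases $\theta\asymp(K\kappa)^{-1/2}$. Strong convexity converts the bounds on $F(\Theta_k)$ into the claimed rate. ∎

## Appendix C. Lower Bounds

For a construction with at most $q$ active rows, rescale so that $L=2q$ and $\mu=2q/\kappa$. All our objectives have the form

$$
F(X)=\tfrac\mu2\|X\|_F^2+f(X_{1:q}), \tag{7}
$$

where $X_{1:q}$ denotes the first $q$ rows, and $f$ is convex and $1$-smooth in the Frobenius norm. Since $m\mu+q\le2q$, these functions belong to $\mathcal F_{\mu,L}$. They are also $\mu$-strongly convex and $(1+\mu)$-smooth in the Frobenius norm, which justifies the remark after Theorem 1.

### C.1 Restrictions from Quadratics

**Lemma 2.** *If any of the three methods has rate $\lambda\ge8\mu$, then $\beta>0$ and*

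$$
\theta\le\frac{2\mu\alpha}{\lambda},\qquad \frac{\lambda^2}{\mu}\le\alpha\le16,\qquad s\le4 .
$$

*Proof.* Take $f=\frac{h-\mu}2X_{11}^2$ with $h\in\{\mu,1\}$, and a state supported on the $(1,1)$ entry. For $\beta>0$ the step is $aP_k+bE_k$, where $a=\chi_1\alpha$ and $b\in\{\chi_1s,s\}$.

If $\beta=0$ or $a=b\theta$, the iteration is gradient descent. Convergence for $h=1$ bounds its stepsize by $2$. Then $h=\mu$ gives $\lambda\le2\mu$, a contradiction.

Otherwise, consider

$$
Q_h(z)=(z-1)((1+\theta)z-1)+h((a+b)z-b).
$$

Each nonzero root gives a solution $P_k=z^k$, $\Theta_k=h^{-1}(1+\theta-z^{-1})z^k$. Here $\Theta_0\ne0$ because $a\ne b\theta$. The real and imaginary parts are trajectories, so every root has modulus at most $1-\lambda$. In particular $Q_1(-1)\ge0$, that is,

$$
a+2b\le4+2\theta .
$$

The roots $z_1,z_2$ of $Q_\mu$ satisfy

$$
(1-z_1)(1-z_2)\ge\max\Big\{\lambda^2,\ \tfrac\lambda2(1-z_1z_2)\Big\}.
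$$

For conjugate roots this follows from $|1-z|\ge1-|z|$. For real roots $z_1\ge z_2$, use $1-z_1z_2\le2(1-z_2)$.

Multiplying by $1+\theta$ gives $\mu a\ge\lambda^2$ and $\mu a\ge\frac\lambda2(\theta+\mu b)$. Hence $\theta\le2\mu a/\lambda\le a/4$, so $a\le8$ and $b\le2$. The claims follow from $\chi_1\in[\frac12,1]$. ∎

### C.2 A Criterion for Periodic Orbits

Let $\iota:\mathbb C^J\to\mathbb R^{q\times n}$ be a real-linear isometric embedding, with matrices padded by zero rows when needed. Fix roots of unity $z_j=e^{i\omega_j}\ne1$ and set $d_j=|1-z_j|$. For $p\in\mathbb C^J$, write

$$
[p]_k=\iota(p_1z_1^k,\dots,p_Jz_J^k).
$$

Suppose that prescribing $P_k=[p]_k$ makes the step of the method equal to $[v]_k$, with $v\ne0$. By (1), the corresponding gradients and positions are $G_k=[g]_k$ and $\Theta_k=[x]_k$, where

$$
g_j=(\theta+1-\bar z_j)p_j,\qquad x_j=\frac{v_j}{1-z_j},\qquad
\bar g_jx_j=\bar p_jv_j\Big(1+\frac{\theta}{1-z_j}\Big). \tag{8}
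$$

Define

$$
S_j=\tfrac12\operatorname{Re}(\bar g_jx_j)-|g_j|^2-\mu|x_j|^2,\qquad I_j=\operatorname{Im}(\bar g_jx_j).
$$

**Lemma 3 (Realization).** *Suppose $\mu\le\frac12$ and, for every integer $t$,*

$$
\sum_jS_j|1-z_j^t|^2\ \ge\ \Big|\sum_jI_j\sin(\omega_jt)\Big|. \tag{9}
$$

*Then the method has a nonconstant periodic trajectory on a function of the form (7).*

*Proof.* We have

$$
\langle G_k,\Theta_k-\Theta_{k+t}\rangle=\sum_j\Big[\tfrac12\operatorname{Re}(\bar g_jx_j)|1-z_j^t|^2+I_j\sin(\omega_jt)\Big].
$$

Thus (9) implies, for all $k,l$,

$$
\langle G_k,\Theta_k-\Theta_l\rangle\ge\|G_k-G_l\|_F^2+\mu\|\Theta_k-\Theta_l\|_F^2 .
$$

Put $\widetilde G_k=G_k-\mu\Theta_k$. Since $\|\Theta_k\|_F$ is constant and $\mu\le\frac12$,

$$
\langle\widetilde G_k,\Theta_k-\Theta_l\rangle
\ge\|G_k-G_l\|_F^2+\tfrac\mu2\|\Theta_k-\Theta_l\|_F^2
\ge\tfrac12\|\widetilde G_k-\widetilde G_l\|_F^2 .
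$$

On $\mathbb R^{q\times n}$, define the $1$-strongly convex function

$$
\phi(Y)=\max_l\Big\{\langle\Theta_l,Y\rangle+\tfrac12\|Y-\widetilde G_l\|_F^2\Big\}.
$$

At $Y=\widetilde G_k$ the maximum is attained by $l=k$, so $\Theta_k\in\partial\phi(\widetilde G_k)$. The conjugate $f=\phi^*$ is convex and $1$-smooth, and $\nabla f(\Theta_k)=\widetilde G_k$. Therefore $\nabla F(\Theta_k)=G_k$. ∎

We will use the following elementary fact. If $\omega=2\pi/N$ for an integer $N\ge2$ and $z=e^{i\omega}$, then

$$
|1-z^t|^2\ge|1-z|\,|1-z^t|,\qquad |\sin(\omega t)|\le|1-z^t| . \tag{10}
$$

### C.3 Orbits for Separate and Inside

In this subsection $q=3$. Let $\delta>0$ be a sufficiently small absolute constant, and assume

$$
\alpha\le16,\qquad s\le4,\qquad \max\{\theta,\mu,1/K\}\le\delta^4\alpha . \tag{11}
$$

Implied constants in the constructions do not depend on $\delta$.

**Lemma 4 (Weak residual).** *Under (11), if $s\le\alpha/8$, both methods have a nonconstant periodic trajectory. The condition on $K$ is not needed.*

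*Proof.* Use one mode in one row, with $p=1$ and $\omega=2\pi/\lceil(\delta\alpha)^{-1/2}\rceil$. Then

$$
v=\chi_1(\alpha+s(1-\bar z)),\qquad \omega^2\asymp\delta\alpha,\qquad \theta/d=O(\delta^3\omega).
$$

By (8), both $|g|^2$ and $\mu|x|^2$ are $O(\delta\alpha)$, and

$$
S\ge\chi_1\alpha\big(\tfrac12-O(\delta)\big),\qquad
|I|\le\chi_1\alpha\omega\big(\tfrac18+O(\delta)\big).
$$

Since $d\ge2\omega/\pi$, we have $Sd\ge|I|$. Now (10) gives (9). ∎

**Lemma 5 (Separate).** *Under (11), if $s\ge\alpha/8$, Separate has a nonconstant periodic trajectory supported on a $3\times5$ block.*

*Proof.* **Embedding.** Identify $\mathbb C$ with $\mathbb R^2$. For $\zeta\in\mathbb C^4$, let $\iota(\zeta)$ be block diagonal. Its first block is the $2\times3$ matrix with columns

$$
\frac{\zeta_1+\zeta_2}{\sqrt2},\qquad \frac{i(\zeta_1-\zeta_2)}{\sqrt2},\qquad \zeta_3 .
$$

Its second block is the $1\times2$ row $\zeta_4$. This embedding is an isometry.

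Suppose each $\zeta_j$ is multiplied by $e^{i\varphi_j}$, where

$$
\varphi_1+\varphi_2=2\varphi_3. \tag{12}
$$

Then the first block is rotated on the left by $\varphi_3$, its first two columns are rotated on the right by $\varphi_1-\varphi_3$, and the second block is rotated on the right. These operations preserve singular values and commute with $\operatorname{MSign}$.

For real $\zeta$ the three rows are orthogonal, so $\operatorname{MSign}$ normalizes each of them. If $\zeta_1+\zeta_2>0$, $\zeta_1\ne\zeta_2$ and $\zeta_4>0$, this gives

$$
\operatorname{MSign}(\iota(\zeta))
=\iota\Big(\frac{\cos\varphi+\varsigma}{\sqrt2},\ \frac{\cos\varphi-\varsigma}{\sqrt2},\ \sin\varphi,\ 1\Big), \tag{13}
$$

where $\varphi=\arctan\frac{\sqrt2\,\zeta_3}{\zeta_1+\zeta_2}$ and $\varsigma=\operatorname{sgn}(\zeta_1-\zeta_2)$.

**Orbit.** Set

$$
\omega=\frac{2\pi}{\lceil100/\sqrt s\rceil},\qquad
\rho=\frac1{\lceil s/(\delta\alpha)\rceil},\qquad
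(\omega_1,\dots,\omega_4)=(\rho\omega,\ (2-\rho)\omega,\ \omega,\ \omega).
$$

Then $\rho=O(\delta)$, $d_1\asymp\rho\omega$, and $d_j\asymp\omega$ for $j\ge2$. Moreover,

$$
\omega^2\asymp s,\qquad \rho s\asymp\delta\alpha,\qquad
d_1^2\asymp\delta\alpha\rho,\qquad d_1\gtrsim\delta\alpha,\qquad \theta=O(\delta^4\omega^2).
$$

For a parameter $h\in[0,1]$, define

$$
e=d_1(1,2,h,1),\qquad p_j=e_j/d_j .
$$

Thus $p_1=1$, $p_2\asymp p_4\asymp\rho$ and $0\le p_3\lesssim\rho$.

Define real vectors $u,w$ by $\iota(u)=\operatorname{MSign}(\iota(p))$ and $\iota(w)=\operatorname{MSign}(\iota(e))$. Their entries are $O(1)$, and (13) gives

$$
u_1\asymp1,\qquad u_2=O(\rho^2),\qquad u_3\ge0,\qquad u_4=1,
$$

$$
w_1=\frac1{\sqrt2}\Big(\frac3{\sqrt{9+2h^2}}-1\Big).
$$

In particular, $w_1<0$ for $h>0$, although $e_1>0$.

The residual has amplitudes $(1-\bar z_j)p_j=e_je^{i(\pi-\omega_j)/2}$. Both these phases and the phases $k\omega_j$ satisfy (12).

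The singular values of $P_k$ have orders $1,1,\rho$, and those of $E_k$ all have order $d_1$. Since $K\rho\gtrsim\delta^{-3}$, formula (4) applies to both matrices. The step is therefore $[v]_k$ with

$$
v_j=au_j+bw_j\frac{1-\bar z_j}{d_j},
$$

where $a=\alpha\chi_3\|P_0\|_*\asymp\alpha$ and $b=s\chi_3\|E_0\|_*\asymp\delta\alpha\omega$. Substitution in (8) gives

$$
\begin{aligned}
\operatorname{Re}(\bar g_jx_j)&=p_j\Big[au_j\big(1+\tfrac\theta2\big)+bw_j\frac{1-(1+\theta)\cos\omega_j}{d_j}\Big],\\
I_j&=p_j\cos\tfrac{\omega_j}2\,\Big[\frac{a\theta u_j}{d_j}+(1+\theta)bw_j\Big].
\end{aligned} \tag{14}
$$

**Cancelling the friction.** At $h=0$ we have $w_1=0$, so $I_1>0$. At $h=1$ we have $I_1<0$, because $bd_1\asymp\delta^2\alpha^2$ while $a\theta=O(\delta^4\alpha^2)$. By continuity, we can fix $h$ with $I_1=0$.

**Verifying (9).** Since $\theta\le d_j$ and $|v_j|=O(\alpha)$,

$$
|g_j|^2=O(d_1^2)=O(\delta\alpha\rho),\qquad
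\mu|x_j|^2=O\big(\delta^2\alpha\,d_1^2/d_j^2\big).
$$

The term containing $b$ in the first line of (14) is $O(\delta\alpha p_j)$. Hence

$$
S_1\asymp\alpha,\qquad S_4\asymp\alpha\rho,\qquad S_2,S_3\ge-O(\delta\alpha\rho),
$$

and $I_2,I_3,I_4=O(\delta\alpha\rho\omega)$.

Write $\xi_j=|1-z_j^t|$. Then $\xi_3=\xi_4$, and $z_2=z_4^2\bar z_1$ gives $\xi_2\le2\xi_4+\xi_1$. The frequencies $\omega_1$ and $\omega_4$ both satisfy the hypothesis of (10). For small $\delta$ we therefore obtain

$$
\sum_jS_j\xi_j^2\gtrsim\alpha(\xi_1^2+\rho\xi_4^2)\gtrsim\alpha\rho\omega(\xi_1+\xi_4).
$$

The right side of (9) is $O(\delta\alpha\rho\omega)(\xi_1+\xi_4)$, so Lemma 3 applies. ∎

**Lemma 6 (Inside).** *Under (11), if $s\ge\alpha/8$, Inside has a nonconstant periodic trajectory supported on a $3\times6$ block.*

*Proof.* **Embedding and orbit.** Let $\iota(\zeta)$ be block diagonal with the three $1\times2$ blocks

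$$
\zeta_1,\qquad \frac{\zeta_2+\zeta_3}{\sqrt2},\qquad \frac{\zeta_2-\zeta_3}{\sqrt2}.
$$

Put $\gamma=s/\alpha\ge\frac18$ and $\rho=\delta s$, and set

$$
\nu=\frac{\pi}{\lceil\gamma/\delta\rceil},\qquad
\omega=\frac{\nu}{\lceil\rho^{-1/2}\rceil},\qquad
(\omega_1,\omega_2,\omega_3)=(\omega,\ \nu,\ \pi+\nu).
$$

The even integer $2\pi/\omega$ is a common period. Also,

$$
\gamma\nu\asymp\delta,\qquad \omega^2\asymp\rho\nu^2\asymp\delta^3\alpha/\gamma,\qquad \theta=O(\delta\gamma\omega^2).
$$

For $|h|\le\frac12$, choose $y$ so that $\iota(y)$ has blocks $1$, $\rho(1-h)$ and $i\rho(1+h)$. Choose $u$ so that $\iota(u)$ has blocks $1$, $1$ and $i$. Set

$$
p_j=\frac{y_j}{1+\gamma(1-\bar z_j)},\qquad\text{so that}\qquad P_k+\gamma E_k=[y]_k .
$$

Advancing $k$ rotates the blocks and exchanges the last two. Thus $\operatorname{MSign}([y]_k)=[u]_k$. Since $K\rho\gtrsim\delta^{-3}$, formula (4) gives $v=au$ with $a=\alpha\chi_3(1+2\rho)\asymp\alpha$.

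Direct calculation gives

$$
\bar y_1u_1=1,\qquad \bar y_2u_2=\rho(1-ih),\qquad \bar y_3u_3=\rho(1+ih).
$$

By (8),

$$
\bar g_jx_j=a\,\bar y_ju_j\,\frac{1+\theta/(1-z_j)}{1+\gamma(1-z_j)}.
$$

With complex error terms, it follows that

$$
\begin{aligned}
\bar g_1x_1&=a\,(1+O(\gamma\omega)),\\
\bar g_2x_2&=a\rho\,(1-ih+O(\delta)),\\
\bar g_3x_3&=\frac{a\rho}{1+2\gamma}\,(1+ih+O(\delta)).
\end{aligned}
$$

**Cancelling the friction.** We have $I_1\omega/\nu=O(\delta a\rho)$ and

$$
I_2+I_3=a\rho\Big(-\frac{2\gamma}{1+2\gamma}\,h+O(\delta)\Big).
$$

Since $2\gamma/(1+2\gamma)\ge\frac15$, continuity provides $h=O(\delta)$ such that

$$
I_1\omega+(I_2+I_3)\nu=0. \tag{15}
$$

**Verifying (9).** The terms subtracted in $S_1,S_2,S_3$ are, respectively,

$$
\begin{aligned}
O(\omega^2+\mu\alpha^2/\omega^2)&=O(\delta\alpha),\\
O(\rho^2\nu^2+\mu\alpha^2/\nu^2)&=O(\delta\alpha\rho),\\
O(\rho^2/\gamma^2+\mu\alpha^2)&=O(\delta\alpha\rho/\gamma).
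\end{aligned}
$$

Thus $S_1\asymp\alpha$, $S_2\asymp\alpha\rho$ and $S_3\asymp\alpha\rho/\gamma$. In addition, $|I_3|=O(\delta)\min\{S_2,S_3\}$.

By periodicity and symmetry, it suffices to consider $1\le t\le\pi/\omega$. Equation (15) gives

$$
\sum_jI_j\sin(\omega_jt)
=I_1\omega t\Big(\frac{\sin\omega t}{\omega t}-\frac{\sin\nu t}{\nu t}\Big)
-2I_3\sin(\nu t)\,\mathbf 1_{\{t\text{ odd}\}} .
$$

Again write $\xi_j=|1-z_j^t|$. Because $\sin x/x$ is $1$-Lipschitz, the first term has magnitude at most

$$
|I_1|\omega\nu t^2=O(\delta\alpha\omega^2t^2)=O(\delta)S_1\xi_1^2 .
$$

For odd $t$ we have $2|\sin\nu t|=\xi_2\xi_3$, so the second term is $O(\delta)(S_2\xi_2^2+S_3\xi_3^2)$. This proves (9). ∎

### C.4 Proof of Theorem 1

Take $q=3$, so that $\mu=6/\kappa$. Suppose some parameters have rate

$$
\lambda\ge8\delta^{-4}\max\{\mu,\sqrt{\mu/K}\}.
$$

Then $\mu<1/8$, and Lemma 2 implies (11). Lemmas 4–6 provide a nonconstant periodic trajectory, which contradicts convergence. Hence $1/\lambda\gtrsim\min\{\kappa,\sqrt{K\kappa}\}$ for every attainable rate.

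If $c=0$, then $s=0$ and only Lemma 4 is needed. The same argument then excludes $\lambda\ge8\delta^{-4}\mu$, whatever the value of $K$. Appendix B supplies the matching upper bounds. ∎

### C.5 Proof of Theorem 2

**Lemma 7 (Linear).** *Let $\delta>0$ be a sufficiently small absolute constant, and let $s\le4$, $\mu\le\frac12$ and $N=2^J\ge2$. Suppose*

$$
\frac q{\delta\alpha}\le N^{1-1/q}\le\frac K2,\qquad \theta N\le2\delta,\qquad \mu\alpha N^2\le\delta. \tag{16}
$$

*Then Linear has a nonconstant periodic trajectory supported on a $q\times2J$ block.*

*Proof.* Use the frequencies $\omega_j=2\pi2^{-j}$ for $1\le j\le J$. Divide the indices into at most $q$ consecutive groups of size $D=\lceil J/q\rceil$, the last possibly smaller. Give each group its own row, and give each mode its own two columns within that row.

Let $\sigma(j)$ be the sum of $2^i$ over the group containing $j$, and set

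$$
p_j=\sqrt{2^j\sigma(j)} .
$$

The rows of $P_k$ are orthogonal, and the row containing mode $j$ has norm $\sigma(j)$. These norms sum to $2N-2$, and each is at least $2^D\ge N^{1/q}$. By (16), formula (4) applies, and

$$
v_j=\frac{ap_j}{\sigma(j)}+s(1-\bar z_j)p_j,\qquad a\asymp\alpha N .
$$

Put $\epsilon_j=\sigma(j)2^{-j}/a+\theta2^j$. Within each group, $\sum_j\sigma(j)2^{-j}\le2^{D+1}\le4N^{1/q}$. Hence (16) gives $\sum_j\epsilon_j=O(\delta)$. By (8),

$$
\bar g_jx_j=a2^j(1+O(\epsilon_j)),\qquad |g_j|^2=O(a\epsilon_j),
$$

$$
\mu|x_j|^2=O(\mu a^24^j)=O(\delta a2^j).
$$

Thus $S_j\asymp a2^j$ and $\sum_j|I_j|\omega_j=O(\delta a)$.

It suffices to check (9) for $1\le t\le N/2$. Choose $j$ with $2^{j-2}<t\le2^{j-1}$. Then $|1-z_j^t|^2\ge2$, so the left side of (9) is $\Omega(at)$. The right side is $O(\delta at)$, and Lemma 3 applies. ∎

To prove Theorem 2, set $\varepsilon=2q\mu/\delta=4q^2/(\delta\kappa)$. Suppose some parameters have rate

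$$
\lambda\ge\max\Big\{\delta^{-1}\varepsilon^{q/(q+1)},\ \sqrt{2\varepsilon/K}\Big\}. \tag{17}
$$

Then $\varepsilon<1$ and $\lambda\ge\varepsilon\ge8\mu$, so Lemma 2 applies.

Let $N$ be the smallest power of two with $N^{1-1/q}\ge q/(\delta\alpha)$. Since $\alpha\le16$, we have $N\ge2$. Minimality, Lemma 2 and (17) give

$$
N^{1-1/q}\le\frac{\varepsilon}{\mu\alpha}\le\frac\varepsilon{\lambda^2}
\le\min\Big\{\frac K2,\ \delta^2\varepsilon^{-(q-1)/(q+1)}\Big\}.
$$

In particular, $N^{1/q}\le\varepsilon^{-1/(q+1)}$ and $N^{1+1/q}\le\delta^2/\varepsilon$. Therefore

$$
\mu\alpha N^2\le\varepsilon N^{1+1/q}\le\delta^2,\qquad
\theta N\le\frac{2\mu\alpha N}{\lambda}\le\frac{2\varepsilon N^{1/q}}{\lambda}\le2\delta .
$$

All conditions in (16) hold. Also $N\le1/\varepsilon\le\kappa$, so the orbit fits in $2\log_2\kappa$ columns. Lemma 7 then contradicts convergence.

Thus (17) fails for every attainable rate, which is the lower bound of Theorem 2. The upper bound is Proposition 1. ∎
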